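# A short proof of Poinas's bound on the β-mixing coefficients of point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poinas bounded the β-mixing coefficients of a simple point process on $\mathbb R^d$ by a series in its intensity functions, assuming that the number $N$ of points in each bounded set satisfies $\mathbb E[4^N]<\infty$. We give a short proof of the same inequality by generating functionals, which requires only that each $N$ have some exponential moment. For determinantal point processes with a bounded continuous Hermitian kernel, the same computation sums the series.

## 1. Introduction

Limit theorems for spatial point processes usually rest on the near independence of distant regions. The β-mixing coefficient [13] measures this in total variation. It has been used, for instance, in the statistics of Palm mark distributions [7] and in compound Poisson approximation [5]. Many models, however, are specified through their intensity functions, from which a total variation distance is not easily read. For associated processes, the first two intensity functions control the weaker α-mixing coefficients [11]. Poinas [10, Theorem 3.1] showed that, under a moment condition, the whole sequence of intensity functions controls the β-mixing coefficients of any simple point process.

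His proof, the only one we know of, expands the expectation of an arbitrary bounded test function by Möbius inversion. It does so once for the joint law of the process in two regions and once for the product of the marginal laws, then brings the two series to a common form. Closely related expansions are the classical formula for Janossy densities [6, Section 5.4] and Błaszczyszyn's factorial moment expansion [2], which is applied to decay of correlations in [3]. Afendras and Papadatos [1, Theorem 2.1] obtained an analogous total variation bound for integer-valued random variables, also by inversion.

Our aim is to show that it is enough to test against products $\prod_{x\in X}h(x)$ with $h$ close to $1$. The covariance of two such products over disjoint regions follows directly from the definition of the intensity functions. Its terms contain products $\prod_{i=1}^k(h(z_i)-1)$, each of which is the generating functional of a signed sum of $2^k$ Dirac masses. Since a generating functional determines its measure, the bound follows by counting these masses. The expansion and the uniqueness of the generating functional are both classical (see [9] and [6, Chapter 5]), as is the fact that intensity functions of moderate growth determine the law [8, Chapter 4]. Our contribution is to use them to obtain Poinas's inequality, with his constants and under a weaker moment condition.

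Section 2 fixes the notation and recalls the uniqueness property. The inequality is proved in Section 3. Section 4, on which the proof does not depend, treats determinantal point processes (DPPs).

## 2. Preliminaries

### 2.1. Intensity functions

Throughout, $X$ is a simple point process on $\mathbb R^d$, $\mu$ is the Lebesgue measure, and all sets and functions are Borel. We write $|Z|$ for the number of elements of $Z$. The space $\Omega_F$ of finite subsets of $\mathbb R^d$ carries the σ-algebra generated by the counts $Z\mapsto|Z\cap C|$.

**Definition 2.1.** A function $\rho_n\geq0$ is the $n$-th order intensity function of $X$ if
$$
\mathbb E\Big[\sum_{x_1,\dots,x_n\in X}^{\neq}f(x_1,\dots,x_n)\Big]=\int_{(\mathbb R^d)^n}f(x)\rho_n(x)\,\mathrm dx \tag{1}
$$
for every $f\geq 0$, where the sum is over $n$-tuples of distinct points.

By linearity, (1) also holds whenever $f\rho_n$ is integrable. We set $\rho_0=1$ and
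$$
\Delta_{m,n}(x,y):=\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y),\qquad x\in(\mathbb R^d)^m,\ y\in(\mathbb R^d)^n .
$$

### 2.2. Mixing coefficients

For a finite signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$. Given disjoint bounded sets $A,B\subset\mathbb R^d$, put $U=X\cap A$ and $V=X\cap B$, and let $V'$ be a copy of $V$ independent of $U$. The coefficient $\beta(A,B)$ is the total variation distance between the laws of $(U,V)$ and $(U,V')$. As $A$ and $B$ are disjoint, each pair can be recovered from its union. Hence, with the normalization of [10],
$$
\beta(A,B)=\tfrac12\|\nu_{A,B}\|,\qquad \nu_{A,B}:=\operatorname{Law}(U\cup V)-\operatorname{Law}(U\cup V'). \tag{2}
$$
The β-mixing coefficients of $X$ are
$$
\beta_{p,q}(r):=\sup\{\beta(A,B):\ \mu(A)\leq p,\ \mu(B)\leq q,\ \operatorname{dist}(A,B)>r\}.
$$
Suprema are over bounded sets, and an empty supremum is $0$. Allowing unbounded sets would not change $\beta_{p,q}(r)$, because β is continuous along increasing sequences of σ-algebras.

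### 2.3. Generating functionals

For $Z\in\Omega_F$ and a function $h$ on $\mathbb R^d$, write $h^Z:=\prod_{z\in Z}h(z)$. The generating functional of a finite signed measure $\nu$ on $\Omega_F$ is
$$
G_\nu(h):=\int h^Z\,\mathrm d\nu(Z),\qquad 0\leq h\leq1 .
$$
We include the proof of the standard uniqueness property.

**Proposition 2.2.** *Let $0<\varepsilon<1$. A finite signed measure $\nu$ on $\Omega_F$ is determined by the values $G_\nu(h)$ for $1-\varepsilon\leq h\leq1$.*

*Proof.* Let $C_1,\dots,C_k$ partition $\mathbb R^d$ and take $h=s_i$ on $C_i$. Then $G_\nu(h)$ is a power series in $(s_1,\dots,s_k)$, absolutely convergent on $[-1,1]^k$, with coefficients $\nu\{Z:|Z\cap C_i|=n_i\text{ for all }i\}$. By analyticity, its values on $(1-\varepsilon,1)^k$ determine these coefficients. So $\nu$ is determined on the events that depend on finitely many counts, and these events form a generating algebra. ∎

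## 3. β-mixing in terms of the intensity functions

For disjoint bounded sets $A$ and $B$, let
$$
S(A,B):=\sum_{m,n=0}^{\infty}\frac{2^{m+n-1}}{m!\,n!}\int_{A^m\times B^n}\big|\rho_m(x)\rho_n(y)-\rho_{m+n}(x,y)\big|\,\mathrm dx\,\mathrm dy .
$$
Poinas's theorem is the case $\varepsilon=3$ of the following statement.

**Theorem 3.1.** *Let $X$ be a simple point process on $\mathbb R^d$ with intensity functions of all orders. Suppose that for each bounded set $C$ there is $\varepsilon>0$ with $\mathbb E[(1+\varepsilon)^{|X\cap C|}]<\infty$. Then $\beta(A,B)\leq S(A,B)$ for all disjoint bounded sets $A,B$, and for all $p,q,r\geq0$,*
$$
\beta_{p,q}(r)\leq\sup_{\substack{\mu(A)<p,\ \mu(B)<q\\ \operatorname{dist}(A,B)>r}}S(A,B). \tag{3}
$$

*Proof.* We may assume that $S(A,B)<\infty$. Write $\nu=\nu_{A,B}$, choose $\varepsilon\in(0,1)$ suited to $C=A\cup B$, and let $1-\varepsilon\leq h\leq1$. Multiplying out $h=1+(h-1)$ over the points of $U$ gives
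$$
h^U=\sum_{m\geq0}\frac1{m!}\sum_{x_1,\dots,x_m\in U}^{\neq}\ \prod_{i=1}^m\big(h(x_i)-1\big), \tag{4}
$$
and likewise for $h^V$. In these two expansions and in their product, the absolute values of the terms add up to at most $(1+\varepsilon)^{|X\cap C|}$. We may therefore take expectations term by term. The points of $U$ are distinct from those of $V$, so (1) yields
$$
G_\nu(h)=\mathbb E[h^Uh^V]-\mathbb E[h^U]\,\mathbb E[h^V]
=\sum_{m,n\geq0}\frac1{m!\,n!}\int_{A^m\times B^n}\prod_{i=1}^{m+n}\big(h(z_i)-1\big)\,\Delta_{m,n}(z)\,\mathrm dz. \tag{5}
$$

When the $z_i$ are distinct, hence for almost every $z$, the product in (5) is a sum of $2^{m+n}$ terms $\pm h^Z$. In other words, it is the generating functional of
$$
\kappa_z:=\sum_{Z\subset\{z_1,\dots,z_{m+n}\}}(-1)^{m+n-|Z|}\,\delta_Z,\qquad\text{and}\qquad\|\kappa_z\|\leq2^{m+n}.
$$
Consequently the formula
$$
\sigma(\cdot):=\sum_{m,n\geq0}\frac1{m!\,n!}\int_{A^m\times B^n}\kappa_z(\cdot)\,\Delta_{m,n}(z)\,\mathrm dz
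$$
defines a signed measure with $\|\sigma\|\leq2S(A,B)<\infty$, and (5) says that $G_\nu(h)=G_\sigma(h)$. By Proposition 2.2, $\nu=\sigma$. Thus $\beta(A,B)=\frac12\|\sigma\|\leq S(A,B)$.

It remains to account for the strict volume constraints in (3). If $pq=0$, then $U$ or $V$ is almost surely empty and $\beta_{p,q}(r)=0$. Otherwise, sets with $\mu(A)\leq p$ and $\mu(B)\leq q$ are, up to null sets, increasing unions of subsets with $\mu(A_k)<p$ and $\mu(B_k)<q$. Then $S(A_k,B_k)\uparrow S(A,B)$ by monotone convergence, which gives (3). ∎

**Comparison with the original proof.** The argument of [10] uses the Möbius inversion theorem, two expectation formulas for general functionals, two lemmas on restricted functionals, and a binomial regrouping of integrals over $(A\cup B)^n$. Here these steps are replaced by the covariance identity (5) and by uniqueness.

The two proofs share an alternating sum: $\int f\,\mathrm d\kappa_z$ is the lower difference of $f$ used in [10]. But we construct only the difference of the two laws, and the finiteness of $S(A,B)$ makes that construction converge. Neither law is inverted separately, and under our hypothesis the inversion series may diverge. For example (see [1]), if $\mathbb P(|U|=j)=2^{-j-1}$ for $j\geq 0$, then $\int_{A^n}\rho_n=n!$ and the series for $\mathbb P(U=\emptyset)$ is $\sum_n(-1)^n$.

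**Remark 3.2.** Under Poinas's moment condition, even Proposition 2.2 can be bypassed. Identity (4) holds in any commutative ring. Take the ring spanned by the Dirac masses on $\Omega_F$, with product $\delta_Z\delta_{Z'}=\delta_{Z\cup Z'}$ and unit $\delta_\emptyset$, and take $h(z)=\delta_{\{z\}}$. Then $h^Z=\delta_Z$, and $\prod_i(h(z_i)-1)=\kappa_z$ for distinct $z_i$. Evaluated on a fixed event, the expansions of $h^Uh^V$ and $h^Uh^{V'}$ are dominated by the integrable variables $3^{|U|+|V|}$ and $3^{|U|+|V'|}$. The computation of (5) then reads $\nu=\sigma$ directly.

## 4. Application to determinantal point processes

Let $K$ be a bounded continuous Hermitian kernel on $\mathbb R^d$ whose integral operator has spectrum in $[0,1]$. The DPP with kernel $K$ has intensity functions $\rho_n(x)=\det(K(x_i,x_j))_{1\leq i,j\leq n}$, and these matrices are positive semidefinite. We use the following standard facts [12]. For each bounded set $C$, the compression $K_C$ of the operator to $L^2(C)$ is non-negative and trace class, with $\operatorname{tr}K_C\leq\mu(C)\|K\|_\infty$, and
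$$
\mathbb E\big[s^{|X\cap C|}\big]=\det\big(I+(s-1)K_C\big)<\infty\qquad\text{for all }s>0. \tag{6}
$$
For these processes, identity (5) also sums the series $S(A,B)$.

**Theorem 4.1.** *Let $X$ be a DPP with a kernel $K$ as above. For all disjoint bounded sets $A,B$,*
$$
\beta(A,B)\leq-\tfrac12\operatorname{Cov}\big(3^{|X\cap A|},3^{|X\cap B|}\big)\leq2e^{2\|K\|_\infty(\mu(A)+\mu(B))}\int_{A\times B}|K(x,y)|^2\,\mathrm dx\,\mathrm dy .
$$
*In particular, with $\omega(r):=\sup_{\|x-y\|\geq r}|K(x,y)|$,*
$$
\beta_{p,q}(r)\leq2pq\,e^{2\|K\|_\infty(p+q)}\,\omega(r)^2 .
$$

*Proof.* Fischer's inequality states that the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks. Hence $\Delta_{m,n}\leq0$. By (6), the covariance computation in (5) remains valid for $h\equiv3$, and it gives
$$
2S(A,B)=-\operatorname{Cov}\big(3^{|U|},3^{|V|}\big).
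$$
The first inequality now follows from Theorem 3.1.

For the second, put $M_C=I+2K_C$ and $R=2M_A^{-1/2}K_{AB}M_B^{-1/2}$, where $K_{AB}:L^2(B)\to L^2(A)$ is the off-diagonal block of $K_{A\cup B}$. Taking a Schur complement in the positive operator $M_{A\cup B}$ shows that $R^*R\leq I$ and
$$
\det M_{A\cup B}=\det M_A\,\det M_B\,\det(I-R^*R).
$$
By (6) and the inequality $1-\prod_i(1-t_i)\leq\sum_it_i$ for $t_i\in[0,1]$,
$$
2S(A,B)=\det M_A\,\det M_B\,\big(1-\det(I-R^*R)\big)\leq\det M_A\,\det M_B\,\operatorname{tr}(R^*R).
$$
Finally, $\det M_C\leq e^{2\operatorname{tr}K_C}$, and $\operatorname{tr}(R^*R)\leq4\int_{A\times B}|K|^2$ because $M_A\geq I$ and $M_B\geq I$. ∎

For these kernels, this is the bound of [10, Theorem 4.1] without the factor $(1+2p\|K\|_\infty)(1+2q\|K\|_\infty)$. For projection kernels, Bufetov [4] estimates covariances of multiplicative functionals through a similar ratio of Fredholm determinants.
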